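# Trading Variance for Samples in Combinatorial Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatorial Neural Thompson Sampling (`CN-TS`) secures optimism in two ways at once. It inflates the posterior standard deviation by a factor $\nu$, and it keeps the largest of $M\approx\log K$ samples per arm, where $K$ is the size of a super arm. We ask whether samples can replace inflation, and at what exchange rate. For $N$ independent arms and fixed $\nu\ge1$, we prove a sharp threshold at $M^{\nu^2}=K^{1\pm o(1)}$. Below it, regret can be linear for $\exp(K^c)$ rounds, even for additive rewards. Above it, regret is small for every monotone Lipschitz reward. In particular, $K\,\mathrm{polylog}(NT)$ samples from the uninflated posterior give regret $O\big(N[\log K\log T+K\log(N\log T)]/\Delta\big)$ with one oracle call per round, where $T$ is the horizon and $\Delta$ is the smallest gap. This keeps the leading term of combinatorial Thompson sampling and removes the exponential or high-degree polynomial terms of earlier bounds. For general $d$-dimensional features, we show that the uninflated posterior needs $e^{\Omega(d)}$ samples.

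## 1. Introduction

**Table 1.** Regret for independent arms and additive rewards. Constants and an $O(NK)$ term are omitted.

| | One oracle call | Coefficient of $\log T/\Delta$ | Other terms |
|---|---|---|---|
| `CUCB` (Kveton et al., 2015) | Yes | $NK$ | none |
| `ESCB` (Degenne & Perchet, 2016) | No | $N\log^2K$ | polynomial |
| `CTS` (Perrault et al., 2020) | Yes | $N\log^2K$ | exponential in $K$ |
| `BG-CTS` (Zhang & Combes, 2024) | Yes | $N\log K$ | $N^2K\log K\log\log T/\Delta$ + polynomial† |
| `CN-TS` with $\nu=1$ (**this work**) | Yes | $N\log K$ | $NK\log(N\log T)/\Delta$ |

† In $K$, $N$ and $1/\Delta$. Its degree is about 30 in $K$ and 10 in $N$ (Huang et al., 2026).

In a combinatorial semi-bandit, an agent repeatedly selects $K$ of $N$ arms, observes their scores, and earns a reward that depends on those scores. Choosing a route and choosing a slate of recommendations are standard examples. The feasible sets are usually too many to list, so the agent passes a score vector to an optimization oracle and plays its answer.

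Thompson sampling (TS) fits this interface well. When the arms are independent, it also saves nearly a factor $K$ over per-arm upper confidence bounds in the coefficient of $\log T$ (Perrault et al., 2020). Its weakness is that many arms may have to be sampled optimistically at the same time. This produces a term exponential in $K$, which is unavoidable for Beta posteriors (Zhang & Combes, 2021). Known remedies enlarge the sampling variance or correlate the samples (Zhang & Combes, 2024; Huang et al., 2026).

Hwang, Chai and Oh (2023) address the same weakness in `CN-TS` by *optimistic sampling*: each arm receives the largest of $M$ independent draws. They show that $M=O(\log K)$ suffices, but only after the sampling distribution has been widened to cover a full confidence interval.

These two devices have very different prices. Inflation multiplies the regret bound. Samples enter it only through $\log M$, and their maximum can be generated in constant time. It is therefore natural to ask how much of the inflation can be exchanged for samples.

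Our contributions are the following.

- **General features.** We bound the regret of `CN-TS` for every pair $(M,\nu)$. With suitable tuning, the bound improves the $\tilde O(\tilde d\sqrt{TK})$ of Hwang et al. to $\tilde O(\sqrt{\tilde dT\max\{\tilde d,K\}})$, where $\tilde d$ is the effective dimension. Without inflation, exponentially many samples in the dimension can be necessary.
- **The exchange rate.** For independent arms, we identify one number $q(M,\nu)$ that decides whether the algorithm works. The criterion is $Kq\lesssim1$, up to logarithmic factors. It gives $M\approx K$ without inflation, $M\approx K^{1/\nu^2}$ for fixed $\nu$, and $M\approx\log_2K$ for unlimited inflation.
- **A finite-time bound without inflation.** We obtain the last row of Table 1 for all monotone Lipschitz rewards. To our knowledge, no earlier one-call algorithm has this leading term together with remaining terms of order only $1/\Delta$.
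- **Additive rewards have the same threshold.** One might expect estimation errors to average out in a sum. We construct a Reed–Solomon family of super arms on which the oracle collects the unluckiest arms and then stops playing them.

## 2. Problem setting

### 2.1 Notations

We write $[N]=\{1,\dots,N\}$, and $x_S$ for the restriction of a vector $x$ to $S$. The standard Gaussian density, distribution function and upper tail are $\phi$, $\Phi$ and $\bar\Phi$. We use three standard facts: the hazard rate $\chi=\phi/\bar\Phi$ is increasing, and for $u\ge0$ we have $\chi(u)\le1+u$ and $\bar\Phi(u)\le\frac12e^{-u^2/2}$. The letter $C$ denotes absolute constants. We assume $N\ge2$ and $T\ge3$.

### 2.2 Contextual Combinatorial Bandit

Let $\mathcal S$ be a family of $K$-subsets of $[N]$, called super arms. In round $t$, arm $i$ has a context $x_{t,i}$ and an unknown expected score $v^*_{t,i}=h(x_{t,i})\in[0,1]$. The agent plays $S_t\in\mathcal S$ and observes a noisy score for each arm in $S_t$. The reward function $R(S,v)$ is defined for all $v\in\mathbb R^N$.

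**Assumption 1 (Monotonicity).** $R(S,v)$ is nondecreasing in each coordinate of $v$.

**Assumption 2 (Lipschitz continuity).** For all $S,v,v'$,
$$|R(S,v)-R(S,v')|\le\min\{C_0\|(v-v')_S\|_2,\ C_1\|(v-v')_S\|_1\}.$$

Hwang et al. assume the first of these bounds, which implies the second with $C_1=C_0$. The *additive* reward $\sum_{i\in S}v_i$ has $C_0=\sqrt K$ and $C_1=1$.

The agent has an exact oracle for $\arg\max_{S\in\mathcal S}R(S,v)$, with a fixed rule for ties. Let $S_t^*$ be optimal for $v_t^*$, and let $\Delta_t(S)=R(S_t^*,v_t^*)-R(S,v_t^*)$. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Delta_t(S_t).$$
We let $\Delta_{\max}$ be an upper bound on all gaps, and $\Delta$ a lower bound on all positive gaps.

### 2.3 The `CN-TS` Algorithm

In round $t$, the algorithm has an estimate $\hat v_{t,i}$ and a standard deviation $\sigma_{t,i}$ for each arm. It plays the oracle's answer to
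$$\tilde v_{t,i}=\hat v_{t,i}+\epsilon+\nu\,\sigma_{t,i}Y_{t,i}.\tag{1}$$
The $Y_{t,i}$ are independent copies of $Y$, the maximum of $M$ independent standard Gaussians. The offset $\epsilon\ge0$ accounts for approximation error. Since $Y$ has the law of $\Phi^{-1}(U^{1/M})$ for uniform $U$, the running time does not grow with $M$.

**General features.** In Hwang et al., $\hat v_{t,i}$ is the output of a trained network and $\sigma_{t,i}=\|g_{t,i}\|_{V_{t-1}^{-1}}$. Here $g_{t,i}$ is the normalized network gradient and $V_t=\lambda I+\sum_{s\le t}\sum_{i\in S_s}g_{s,i}g_{s,i}^\top$. We absorb their factor $\sqrt\lambda$ into $\nu$. For a linear model, $g_{t,i}=x_{t,i}$, $\hat v_{t,i}$ is the ridge estimate, and $\epsilon=0$.

**Independent arms.** This is the linear model with fixed orthonormal contexts and $\lambda\to0$. Arm $i$ has mean $\mu_i$. Its observations are i.i.d., have 1-sub-Gaussian noise, and are independent of those of other arms. After $n_{t,i}$ observations, $\hat v_{t,i}$ is their average and $\sigma_{t,i}=n_{t,i}^{-1/2}$.

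As in Kveton et al. (2015), the algorithm starts with exactly one observation per arm. Collecting these costs at most $N\Delta_{\max}$, which we omit. For standard Gaussian noise and a flat prior, the draws with $\nu=1$ come from the exact joint posterior.

## 3. `CN-TS` with General Features

### 3.1 Regret of `CN-TS`

We use the predictor only through the following property.

**Condition 1.** With probability at least $1-1/T$,
$$|\hat v_{t,i}-v^*_{t,i}|\le\beta\sigma_{t,i}+\epsilon\ \text{ for all }t,i,\qquad\text{and}\qquad\sum_{t=1}^T\|\sigma_{t,S_t}\|_2^2\le\Gamma .$$

For sufficiently wide networks, Hwang et al. (2023, Lemmas 1 and 2 and Corollary 1) establish this with $\beta=\tilde O(\sqrt{\max\{\tilde d,K\}})$, $\Gamma=\tilde O(\tilde d)$ and $\epsilon\le(\beta+1)/T$. Their arguments do not use the rule that selects $S_t$.

**Theorem 1.** *Suppose Assumptions 1–2 and Condition 1 hold. For $M\ge1$ and $\nu>0$, let $p=(1-\Phi(\beta/\nu)^M)^K$. Then*
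$$\mathcal R(T)\le\frac{CC_0}{\sqrt p}\Big[\big(\beta+\nu\sqrt{\log(NMT)}\big)\sqrt{\Gamma T}+\epsilon T\sqrt K\Big]+\frac{5\Delta_{\max}}p .$$

**Discussion of Theorem 1.** We have $p\ge1/2$ whenever $M\bar\Phi(\beta/\nu)\ge\log(2K)$. The choice $\nu=\beta$ and $M=\lceil6\log(2K)\rceil$ gives the leading term $\tilde O(\sqrt{\tilde dT\max\{\tilde d,K\}})$. This is the rate that Hwang et al. prove for their UCB algorithm.

At the other extreme, $\nu=1$ works with $\log M=\tilde O(\beta^2)$. For linear models with bounded parameter and $\lambda=1$, we have $\beta^2=\tilde O(d)$ (Abbasi-Yadkori et al., 2011). An adaptation of the bias construction of Hamidi and Bayati (2020) shows that this exponential count is needed.

**Proposition 1.** *There is $c>0$ such that, for all large $d$, some linear instance in $\mathbb R^d$ has the following properties. It has $K=1$, $N=2$, standard Gaussian noise, and contexts fixed in advance. Its contexts and parameter lie in the unit ball. `CN-TS` with $\lambda=\nu=1$ has $\mathcal R(T)\ge cT$ whenever $4d\le T\le e^{cd}/M$.*

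### 3.2 Proof Sketch of Theorem 1

Given widths $w_t(S)\ge0$, define the events that the sample is accurate and that it is optimistic:
$$\mathcal A_t=\{|R(S,\tilde v_t)-R(S,v_t^*)|\le w_t(S)\ \ \forall S\},\qquad\mathcal O_t=\{\tilde v_{t,i}\ge v^*_{t,i}\ \ \forall i\in S_t^*\}.$$

The next lemma applies the unsaturated-arm argument of Agrawal and Goyal (2013b) separately at each regret level. This yields $p^{-1/2}$ in place of the usual $p^{-1}$. It also allows the probability of optimism to be random, which Section 4 needs.

**Lemma 1.** *Let $(\mathcal G_t)$ be a filtration such that $v_t^*$, $w_t$ and an event $\mathcal B_t$ are $\mathcal G_t$-measurable. Let $\Lambda\ge1$ be $\mathcal G_1$-measurable with $\mathbb E\Lambda\le\bar\Lambda$, and let $H$ be a constant. Suppose that:*

1. *$\mathbb P(\mathcal B_t^c)\le1/T$ for every $t$;*
2. *on $\mathcal B_t$, we have $\mathbb P(\mathcal A_t^c\mid\mathcal G_t)\le1/T$ and $\mathbb P(\mathcal O_t\mid\mathcal G_t)\ge1/\Lambda$;*
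3. *for every $x>0$, at most $1+H/x^2$ rounds satisfy both $\mathcal B_t$ and $w_t(S_t)>x$.*

*Then*
$$\mathcal R(T)\le\min\Big\{9\sqrt{\bar\Lambda HT},\ \frac{36\bar\Lambda H}\Delta\Big\}+5\bar\Lambda\Delta_{\max}.$$

Theorem 1 is the case $\Lambda=1/p$. The proofs for this section are in Appendix A.

## 4. `CN-TS` with Independent Arms

### 4.1 Challenges in Sampling without Inflation

The argument for $M\approx\log K$ needs each draw to be optimistic with constant probability, given the data. An arm then fails with probability $e^{-\Omega(M)}$.

This reasoning breaks down without inflation, because all $M$ draws share one estimation error. At a fixed sample size and with Gaussian noise, the standardized error is a standard Gaussian $Z$ independent of $Y$. The arm is therefore pessimistic with probability
$$q=q(M,\nu):=\mathbb P(Z>\nu Y).$$

**Lemma 2.**

*(a) $q(M,1)=1/(M+1)$.*

*(b) For fixed $\nu>0$, $q(M,\nu)=M^{-\nu^2+o(1)}$ as $M\to\infty$.*

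*(c) Always $2^{-M-1}\le q\le1/2$. If $\nu\ge M$, then $q\le2^{1-M}$.*

The expected number of pessimistic arms in a super arm is $Kq$. Making pessimism negligible over the whole horizon would require $Kq\lesssim1/T$. For $\nu=1$ this turns (1) into an upper confidence bound and gives up the advantage of TS. We show that $Kq\lesssim1$ is already enough.

### 4.2 Regret of `CN-TS`

**Theorem 2.** *Suppose Assumptions 1–2 hold and the arms are independent. For $M\ge1$ and $\nu\ge1$, let*
$$\bar\Lambda=\exp\big(CKq\log^{7/2}(NT)\big),\qquad H=CC_1^2\nu^2N\big[\log(2K)\log T+K\log(NM\log T)\big].$$
*Then*
$$\mathcal R(T)\le\min\Big\{9\sqrt{\bar\Lambda HT},\ \frac{36\bar\Lambda H}\Delta\Big\}+5\bar\Lambda\Delta_{\max}.$$

By Lemma 2(a), the following choice of $M$ makes $\bar\Lambda$ a constant.

**Corollary 1.** *Let $C_1=1$, $\nu=1$ and $M=\lceil K\log^4(NT)\rceil$. Then*
$$\mathcal R(T)=O\Big(\frac{N\log(2K)\log T}\Delta+\frac{NK\log(N\log T)}\Delta+\Delta_{\max}\Big),$$
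*and, whatever the gaps,*
$$\mathcal R(T)=O\Big(\sqrt{NT\,[K\log(N\log T)+\log(2K)\log T]}+\Delta_{\max}\Big).$$

**Discussion of Theorem 2.** Inflation multiplies all of $H$ by $\nu^2$. The number of samples appears only inside the logarithm in the second term. This is why the exchange pays.

Corollary 1 has the leading term of `BG-CTS`, whose analysis is for additive rewards, and has no higher powers of $1/\Delta$. For $T\ge N$, it is never worse in order than the bound for `CUCB`. Its gap-free form also improves the logarithmic factors in the $O(\sqrt{NKT}\log T)$ bound that Huang et al. (2026) obtain with one shared Gaussian seed.

**Remark 1.** Huang et al. allow the feasible family to change between rounds. Given the initial observations, Theorem 2 holds in that setting with $Nq$ in place of $Kq$. One takes the product in (6) below over all arms.

### 4.3 Lower Bounds

Both lower bounds use standard Gaussian noise, so the sampling model is correctly specified.

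**Theorem 3.** *For every $K$, there is an instance with $N=2K$ independent arms and $C_0=C_1=1$ such that, for every $M\ge1$ and $\nu>0$,*
$$\mathcal R(T)\ge\frac T{4+2\sqrt{2\log K}}\qquad\text{whenever}\quad Kq(M,\nu)\ge e\log(2T).$$

Theorems 2 and 3 locate the transition at $Kq=1$ up to logarithmic factors, uniformly over $\nu\ge1$.

They also settle the case of unlimited inflation. By Lemma 2(c), $M\ge\log_2K+4\log_2\log(NT)$ suffices if $\nu\ge M$. No inflation helps if $M\le\log_2K-\log_2\log(2T)-3$. Thus the logarithmic sample count of Hwang et al. is necessary at horizons polynomial in $K$.

The reward in Theorem 3 is a minimum, so one pessimistic arm spoils it. The next theorem shows that a sum offers no protection.

**Theorem 4.** *Fix $\nu>0$ and $0<\kappa<1/\nu^2$. There is $c>0$ such that, for every large $K$, some instance with additive rewards, $N\le2K$ independent arms and means in $\{0,1\}$ has the following property. Uniformly over $\log K\le M\le K^\kappa$, with probability $1-o(1)$, `CN-TS` plays the same suboptimal super arm in each of the first $\exp(K^c)$ rounds.*

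Combining Theorems 2 and 4 with Lemma 2(b) gives the exchange rate.

**Corollary 2 (Sharp threshold).** *Fix $\nu\ge1$ and $\kappa>0$, and let $M=\lfloor K^\kappa\rfloor$. There is $c>0$ such that the following hold for large $K$ and $NT\le\exp(K^c)$.*

- *If $\kappa\nu^2>1$, then Theorem 2 holds with $\bar\Lambda\le2$ on every instance.*
- *If $\kappa\nu^2<1$, then $\mathcal R(T)\ge T/2$ on some instance with additive rewards and $N\le 2K$.*

### 4.4 Proof Sketch of Theorems 2 and 4

An arm with standardized error $z$ is pessimistic with probability $F(z)=\Phi(z/\nu)^M$. The key step for Theorem 2 bounds the odds of this event by $q$ divided by the tail probability of the error.

**Lemma 3.** *For $\nu\ge1$ and $z\ge0$,*
$$\frac{F(z)}{1-F(z)}\le\frac{4q}{\bar\Phi(z)}.$$

The variable $1/\bar\Phi(z)$ has only a polylogarithmic truncated mean, even after maximizing over the sample size. By independence, the expected waiting time for an optimistic super arm is then at most $(1+q\cdot\mathrm{polylog})^K$.

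We then split each error into a bulk part and an excess. The bulk is of order $\sqrt{\log(NM\log T)}$ and is paid for in $\ell_1$. The excess vector has Euclidean norm $O(\sqrt{\log T})$ and is paid for in $\ell_2$. This split keeps the factor $K$ away from $\log T$.

For Theorem 4, each suboptimal super arm omits one codeword of a Reed–Solomon code. The code has high rate, so the oracle finds and omits a codeword whose arms are underestimated by nearly $\sqrt{2\log K}$. Optimistic sampling adds only about $\nu\sqrt{2\log M}$, which is less. The code also has large distance, so an omitted arm can return only together with a constant fraction of the others. That event is exponentially unlikely.

The full proofs are in Appendices B and C.

## 5. Conclusion

For independent arms, optimistic sampling can replace variance inflation at the rate $\nu^2\log M=\log K$. Removing the inflation altogether gives a one-call algorithm with the leading term of TS and small remaining terms. For general features, the same removal takes exponentially many samples in the dimension.

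The sharp threshold is proved for independent arms and an exact oracle. For trained networks we prove only the upper bound in Theorem 1. A polylogarithmic gap in $Kq$ remains between Theorems 2 and 3. Theorem 4 does not cover $M<\log K$, and we do not claim that its family of super arms has an efficient oracle.

# Appendix

## A. Regret Bounds for General Features

### A.1 Proof of Lemma 1

Among the super arms with $\Delta_t(S)\le w_t(S)$, let $\bar S_t$ have the smallest width, and call that width $\underline w_t$. The collection contains $S_t^*$, and $\underline w_t$ is $\mathcal G_t$-measurable.

On $\mathcal A_t$, the oracle's choice gives
$$R(S_t,v_t^*)+w_t(S_t)\ge R(S_t,\tilde v_t)\ge R(\bar S_t,\tilde v_t)\ge R(\bar S_t,v_t^*)-\underline w_t\ge R(S_t^*,v_t^*)-2\underline w_t.$$
Hence
$$\Delta_t(S_t)\le w_t(S_t)+2\underline w_t\quad\text{on }\mathcal A_t.\tag{2}$$

By Assumption 2, $R(S,\cdot)$ depends only on the coordinates in $S$. On $\mathcal A_t\cap\mathcal O_t$, monotonicity therefore gives
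$$R(S_t,v_t^*)+w_t(S_t)\ge R(S_t^*,\tilde v_t)\ge R(S_t^*,v_t^*).$$
So $\Delta_t(S_t)\le w_t(S_t)$ on that event, which implies $w_t(S_t)\ge\underline w_t$.

Fix $x>0$ and let $I_t$ be the indicator of $\mathcal B_t\cap\{\underline w_t>x\}$. Since $\Lambda I_t$ is $\mathcal G_t$-measurable, hypotheses 2 and 3 give
$$\mathbb E\sum_tI_t\le\mathbb E\Big[\Lambda\sum_tI_t\mathbf 1_{\mathcal O_t}\Big]\le\mathbb E\Big[\Lambda\sum_t\mathbf 1_{\mathcal B_t}\big(\mathbf 1\{w_t(S_t)>x\}+\mathbf 1_{\mathcal A_t^c}\big)\Big]\le\bar\Lambda\Big(\frac H{x^2}+2\Big).$$

By (2), a round with $\Delta_t(S_t)>3x$ lies in $\mathcal B_t^c$, or in $\mathcal B_t\cap\mathcal A_t^c$, or in $\mathcal B_t\cap\{w_t(S_t)>x\}$, or has $I_t=1$. Adding the four expected counts and setting $y=3x$,
$$J(y):=\mathbb E\,\#\{t:\Delta_t(S_t)>y\}\le\frac{18\bar\Lambda H}{y^2}+5\bar\Lambda .$$

Now $\mathcal R(T)=\int_0^{\Delta_{\max}}J(y)\,dy$. The first bound follows from $J\le T$ and $\int_0^\infty\min\{T,A/y^2\}\,dy=2\sqrt{AT}$. For the second, $J$ is constant on $[0,\Delta)$, so it is at most $18\bar\Lambda H/\Delta^2+5\bar\Lambda$ there. Integrating separately below and above $\Delta$ completes the proof. ∎

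### A.2 Proof of Theorem 1

Let $\mathcal G_t$ be the history just before $Y_t$ is drawn. Let $\mathcal B_t$ be the event that the confidence bounds in Condition 1 hold in round $t$ and that $\sum_{s<t}\|\sigma_{s,S_s}\|_2^2\le\Gamma$. Then $\mathbb P(\mathcal B_t^c)\le1/T$. Put
$$r=\sqrt{2\log(2NMT)},\qquad w_t(S)=C_0(\beta+\nu r)\|\sigma_{t,S}\|_2+2C_0\epsilon\sqrt K .$$

On $\mathcal B_t$, the event $\mathcal A_t$ holds if $\max_i|Y_{t,i}|\le r$, which fails with probability at most $1/T$. The event $\mathcal O_t$ holds if $Y_{t,i}\ge\beta/\nu$ for all $i\in S_t^*$, which has probability $p$.

Let $t'$ be the last round in which $\mathcal B_t$ holds. Then
$$\sum_{t<t'}w_t(S_t)^2\le H:=2C_0^2(\beta+\nu r)^2\Gamma+8C_0^2\epsilon^2KT .$$
This gives hypothesis 3. Apply Lemma 1 with $\Lambda=1/p$. ∎

### A.3 Proof of Proposition 1

Write $d=k+1$, with basis $e_0,\dots,e_k$. Let $h(x)=\eta\langle e_0,x\rangle$, where $\eta=\frac18\mathbb E[|Z|\mathbf 1\{|Z|\ge4\}]$. With $\lambda=1$, the quantities $\hat v$ and $\sigma$ are the posterior mean and standard deviation under the prior $\theta\sim\mathcal N(0,I)$.

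For $j=1,\dots,k$, use two rounds. In the first, both arms have context $e_j$ and the observation is pure noise $\xi_j$. The posterior of $\theta_j$ becomes $\mathcal N(\xi_j/2,1/2)$, independent of the other coordinates.

In the second, the contexts are $(e_0\pm e_j)/2$. They have the same standard deviation $\sigma_j\le1$, which does not depend on earlier choices. The chosen sign is
$$s_j=\operatorname{sign}\big(\xi_j/2+\sigma_j(Y-Y')\big)$$
for fresh copies $Y,Y'$, and the observation is $\eta/2+\xi_j'$.

The Gaussian Poincaré inequality gives $\operatorname{Var}Y\le1$, so $\mathbb P(|Y-Y'|<2)\ge1/2$. Since $Y-Y'$ is symmetric,
$$\mathbb E[s_j\xi_j]=\mathbb E\big[|\xi_j|\,\mathbf 1\{\sigma_j|Y-Y'|<|\xi_j|/2\}\big]\ge4\eta .$$

After integrating out $\theta_j$, the posterior treats $\eta/2+\xi_j'-s_j\xi_j/4$ as an observation of $\theta_0/2$ with variance $9/8$. After $2k$ rounds, $\theta_0$ therefore has posterior precision $1+2k/9$ and posterior mean
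$$\frac{2/9}{1+2k/9}\sum_{j=1}^k\big(\eta+2\xi_j'-s_j\xi_j/2\big).$$
The summands are independent, have bounded variance, and have means at most $-\eta$. By Chebyshev's inequality, the posterior mean is at most $-\eta/2$ with probability $1-O(1/k)$.

In all later rounds, offer $e_0$ and $0$. Playing $0$ changes nothing. Until $e_0$ is first played, each round selects it with probability at most $Me^{-\eta^2k/36}$. For small $c$ and $T\le e^{cd}/M$, it is thus never played with probability $1-o(1)$. There are at least $T/2$ such rounds, and each costs $\eta$. ∎

## B. Regret Bound for Independent Arms

Since $F(z)=\Phi(z/\nu)^M$ is increasing and $q=\mathbb EF(Z)$,
$$F(z)\bar\Phi(z)\le q\quad\text{for all }z.\tag{3}$$

### B.1 Proof of Lemma 2

(a) For $\nu=1$, $q$ is the probability that $Z$ is the largest of $M+1$ i.i.d. variables.

(b) Let $b=\sqrt{2\log M}$. Then $F(\nu b)\ge1-M\bar\Phi(b)\ge1/2$, so (3) gives $q\ge\bar\Phi(\nu b)/2=M^{-\nu^2+o(1)}$. For fixed $\alpha\in(0,1)$,
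$$q\le\bar\Phi(\nu\alpha b)+\mathbb P(Y\le\alpha b)\le M^{-\alpha^2\nu^2}+\exp\big(-M^{1-\alpha^2+o(1)}\big).$$
Let $\alpha\uparrow1$.

(c) The lower bound is (3) at $z=0$. Since $Y$ dominates a single Gaussian, $q\le1/2$. Concavity of $\log\Phi$ gives $\Phi(x)\le\frac12e^{x\sqrt{2/\pi}}$. Hence $q\le2^{-M}e^{M^2/(\pi\nu^2)}$, which is at most $2^{1-M}$ for $\nu\ge M$. ∎

### B.2 Proof of Lemma 3

Let $z_*$ satisfy $F(z_*)=1/2$. We have $z_*\ge0$ because $F(0)=2^{-M}$. For $z\le z_*$, the claim follows from (3).

For $z\ge0$, write
$$\frac{\bar\Phi(z)}{1-F(z)}=\frac{\bar\Phi(z)}{\bar\Phi(z/\nu)}\cdot\frac1{\sum_{j=0}^{M-1}\Phi(z/\nu)^j}.$$
The second factor is nonincreasing. So is the first, because its logarithmic derivative is $\chi(z/\nu)/\nu-\chi(z)\le0$. Thus, for $z\ge z_*$,
$$\frac{F(z)\bar\Phi(z)}{1-F(z)}\le\frac{\bar\Phi(z_*)}{1-F(z_*)}=4F(z_*)\bar\Phi(z_*)\le4q.\qquad∎$$

### B.3 Proof of Theorem 2

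Draw the observations of every arm in advance. Let $\hat\mu_{i,n}$ be the average of the first $n$ observations of arm $i$, and put
$$z_{i,n}=\sqrt n\,(\mu_i-\hat\mu_{i,n}),\qquad\zeta_i=\max_{n\le T}|z_{i,n}|.$$
The $\zeta_i$ are independent, and
$$\mu_i-\tilde v_{t,i}=\sigma_{t,i}\,(z_{i,n_{t,i}}-\nu Y_{t,i}).\tag{4}$$
We apply Lemma 1 with $\mathcal G_t$ generated by all the observations and by $Y_1,\dots,Y_{t-1}$.

**Step 1: a maximal inequality.** Fix $u\ge1$ and $\varrho=e^{1/u^2}$. Cover $[1,T]$ by at most $1+u^2\log T$ intervals $[\varrho^j,\varrho^{j+1})$. By Doob's inequality for sub-Gaussian sums, the probability that $|z_{i,n}|>u$ somewhere in a given interval is at most $2e^{-u^2/(2\varrho)}\le2\sqrt e\,e^{-u^2/2}$. Hence
$$\mathbb P(\zeta_i>u)\le7u^2e^{-u^2/2}\log T\le11e^{-u^2/4}\log T.\tag{5}$$

**Step 2: accuracy.** Let $a^2=4\log(11NM\log T)$ and $r^2=8\log(2eT)$. Let $X_i$ denote either $\zeta_i$, or $|Y_{t,i}|$ for a fixed $t$. In both cases the $X_i$ are independent, and $\mathbb P(X_i>a+x)\le e^{-x^2/4}/N$ for $x\ge0$. Therefore
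$$\mathbb Ee^{(X_i-a)_+^2/8}\le1+\frac1N\int_0^\infty\frac x4e^{-x^2/8}dx=1+\frac1N .$$
By Markov's inequality, $\sum_{i=1}^N(X_i-a)_+^2\le r^2$ with probability at least $1-1/(2T)$.

Let $u_0^2=2\log(4NT^2)$. For every $t$, take
$$\mathcal B_t=\Big\{\max_i\zeta_i\le u_0,\ \ \sum_i(\zeta_i-a)_+^2\le r^2\Big\}.$$
A union bound over $i$ and $n$ shows that the first requirement fails with probability at most $1/(2T)$. Hence $\mathbb P(\mathcal B_t^c)\le1/T$. Define
$$w_t(S)=C_1(1+\nu)\big(a\|\sigma_{t,S}\|_1+r\|\sigma_{t,S}\|_2\big).$$
By (4), Assumption 2 and the Cauchy–Schwarz inequality, $\mathcal A_t$ holds on $\mathcal B_t$ whenever $\sum_i(|Y_{t,i}|-a)_+^2\le r^2$. This gives the first half of hypothesis 2.

**Step 3: optimism.** Fix an optimal super arm $S^*$ and let $\psi=1/\bar\Phi$. Given $\mathcal G_t$, the arms are optimistic independently. By (4), arm $i$ is optimistic with probability at least $1-F(\zeta_i)$. On $\mathcal B_t$, Lemma 3 gives
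$$\frac1{\mathbb P(\mathcal O_t\mid\mathcal G_t)}\le\Lambda:=\prod_{i\in S^*}\big(1+4q\,\psi(\zeta_i\wedge u_0)\big).\tag{6}$$
The variable $\Lambda$ is $\mathcal G_1$-measurable. For $u\ge0$ we have $\psi'(u)=\chi(u)^2/\phi(u)\le\sqrt{2\pi}(1+u)^2e^{u^2/2}$. The exponential cancels against the one in (5), so
$$\mathbb E\psi(\zeta_i\wedge u_0)\le\psi(1)+\int_1^{u_0}\psi'(u)\,\mathbb P(\zeta_i>u)\,du\le Cu_0^5\log T .$$
Independence now gives $\mathbb E\Lambda\le\exp(CKq\log^{7/2}(NT))$.

**Step 4: counting wide rounds.** Fix $y>0$. Each arm is played at most once at each value of its count.

Suppose $\|\sigma_{t,S_t}\|_1>y$. Arms with $n_{t,i}\ge(2K/y)^2$ contribute at most $y/2$, so the other arms contribute more than $y/2$. Over the whole run, one arm supplies at most $\sum_{n<(2K/y)^2}n^{-1/2}\le4K/y$ to these contributions. There are therefore at most $8NK/y^2$ such rounds.

Suppose $\|\sigma_{t,S_t}\|_2>y$, and let $u=2/y^2$. Arms with $n_{t,i}\ge Ku$ contribute at most $1/u$ to the squared norm, so
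$$\sum_{i\in S_t:\ n_{t,i}<Ku}\min\{1/n_{t,i},\,1/u\}\ge1/u .$$
Over the whole run, one arm supplies at most $\int_0^{Ku}\min\{1/s,1/u\}\,ds=1+\log K$ to these sums. There are therefore at most $2N(1+\log K)/y^2$ such rounds.

If $w_t(S_t)>x$, one of its two terms exceeds $x/2$. Hypothesis 3 thus holds with
$$H=C_1^2(1+\nu)^2\big[32NKa^2+8N(1+\log K)r^2\big].$$
Lemma 1 completes the proof. ∎

## C. Lower Bounds for Independent Arms

We keep the notation of (4). Each $z_{i,n}$ is now a standard Gaussian.

### C.1 Proof of Theorem 3

Take two disjoint super arms $S^*$ and $S'$, and let all means be $1$. Put $\Delta=1/(2+\sqrt{2\log K})$ and
$$R(S^*,v)=\min_{i\in S^*}v_i,\qquad R(S',v)=1-\Delta .$$

The hypothesis implies $q\ge1/K$. Since also $q\le1/2$, we can write $q=\bar\Phi(x)$ with $0\le x\le\sqrt{2\log K}$. By the Neyman–Pearson lemma, among events of probability $q$, the event $\{Z>x\}$ loses the most probability when the mean of $Z$ is shifted to $-\Delta$. Hence
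$$\mathbb P(Z-\nu Y>\Delta)\ge\bar\Phi(x+\Delta)\ge qe^{-\Delta(1+x+\Delta)}\ge q/e .$$

If $S^*$ is first played in round $t$, then $z_{i,1}-\nu Y_{t,i}\le\Delta$ for all $i\in S^*$. For each $t$, this has probability at most $e^{-Kq/e}\le1/(2T)$. So with probability at least $1/2$, $S^*$ is never played. Therefore $\mathcal R(T)\ge\Delta T/2$. ∎

### C.2 Proof of Theorem 4

All $o(\cdot)$ terms refer to $K\to\infty$ and are uniform in $M$. Put
$$s=\sqrt{2\log K},\qquad b=\sqrt{2\log M},\qquad\tau=\nu b/s\le\tau_0:=\nu\sqrt\kappa<1 .$$
Choose $\eta\in(0,1)$ so small that $\gamma=\sqrt{(1-\eta)/(1+\eta/2)}$ satisfies $\gamma-\tau_0>(1-\tau_0)/\sqrt2$. Then there is a constant $c_0>0$ with
$$\gamma-\tau\ge\frac{1-\tau}{\sqrt2}+c_0\qquad\text{for all }\tau\in[0,\tau_0].\tag{7}$$

**The instance.** Take a prime $Q$ between $\frac12K^{1/(1+\eta/2)}$ and $K^{1/(1+\eta/2)}$. Let $L=\lfloor Q^{\eta/2}\rfloor$ and $k=\lfloor(1-\eta)L\rfloor$.

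There is a set $G$ of $K$ arms with mean $1$ and a set $P$ of $L$ arms with mean $0$. Since $QL\le K$, we can identify part of $G$ with $[L]\times\mathbb F_Q$. A *codeword* is a set
$$D=\{(j,f(j)):j\in[L]\},$$
where $f$ is a polynomial over $\mathbb F_Q$ of degree less than $k$. There are $Q^k$ codewords, and distinct ones satisfy $|D\setminus D'|\ge L-k+1>\eta L$.

The super arms are $G$ and the sets $S_D=(G\setminus D)\cup P$. Each $S_D$ has gap $L$.

Define the deficit of a set of arms by $\delta_t(A)=\sum_{i\in A}(\mu_i-\tilde v_{t,i})$. The sampled value of $S_D$ minus that of $G$ is
$$\delta_t(D)-\delta_t(P)-L.\tag{8}$$

Steps 1–3 establish events that hold with probability $1-o(1)$. Steps 4–5 work on their intersection.

**Step 1: the initial errors.** Define $z_0$ by $\bar\Phi(z_0)=\alpha:=2Q^{-k/L}$. Then $z_0=(\gamma+o(1))s$.

Let $X$ count the codewords on which $z_{i,1}\ge z_0$ for every $i$. A uniformly random polynomial $f$ of degree less than $k$ vanishes on $A\subseteq[L]$ with probability $Q^{-\min\{|A|,k\}}$. Hence
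$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E_f\,\alpha^{-\#\{j\in[L]:f(j)=0\}}=\sum_{A\subseteq[L]}\frac{(\alpha^{-1}-1)^{|A|}}{Q^{\min\{|A|,k\}}}\le\Big(1+\frac1{\alpha Q}\Big)^L+\alpha^{-L}Q^{-k}.$$
We have $\alpha Q\ge Q^\eta$ and $\alpha^{-L}Q^{-k}=2^{-L}$, so the right side is $1+o(1)$. By the second moment inequality, with probability $1-o(1)$ some codeword $D^0$ has $z_{i,1}\ge z_0$ throughout. We choose $D^0$ as a function of the initial observations.

Gaussian concentration of the Euclidean norm and a union bound show that, with probability at least $1-1/Q$, every codeword satisfies
$$\sum_{i\in D}z_{i,1}^2\le\big(\sqrt L+\sqrt{2(k+1)\log Q}\big)^2=(1+o(1))z_0^2L.\tag{9}$$
Also, $\sum_{i\in P}z_{i,1}\le L$ with probability $1-o(1)$.

**Step 2: arms that keep being played.** Define $y_0$ by $\Phi(y_0)^M=K^{-2}$. Since $M\ge\log K$, we have $\Phi(y_0)\ge e^{-2}$, so $y_0\ge-2$. Moreover,
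$$\phi(y_0+3)\le\bar\Phi(y_0)\le\frac{2\log K}M,$$
which gives $y_0\ge b-o(s)$. By a union bound, with probability $1-o(1)$, all arms $i$ and all $t\le\log K$ satisfy
$$Y_{t,i}\ge y_0,\qquad z_{i,t}\le\sqrt{2\log(K\log^2K)}=s+o(s).\tag{10}$$

A second union bound shows that, with probability $1-o(1)$, both $z_{i,t}$ and $-Y_{t,i}$ are at most $2\sqrt{\log(Kt)}$ for all $i$ and $t$. For $t>\log K$, this bound divided by $\sqrt t$ is $O(1)$. Combining the two ranges,
$$\frac{z_{i,t}-\nu Y_{t,i}}{\sqrt t}\le\Big(\frac{1-\tau}{\sqrt2}+o(1)\Big)s\qquad\text{for all }i\text{ and all }t\ge2.\tag{11}$$

**Step 3: samples on a fixed codeword.** For $x\ge0$ we have $\mathbb P(Y>b+x)\le e^{-x^2/2}$. Thus $\mathbb Ee^{(Y-b)_+}\le1+\sqrt{2\pi e}\le e^2$. For any codeword $D$ independent of $Y_t$, it follows that
$$\sum_{i\in D}(Y_{t,i}-b)_+\le3L\tag{12}$$
with probability at least $1-e^{-L}$.

Let $D^1$ maximize $\delta_1(D)$. It is almost surely unique and is independent of $Y_2,Y_3,\dots$. With probability $1-o(1)$, (12) holds for $D^0$ at $t=1$ and for $D^1$ at all $2\le t\le e^{L/2}$.

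**Step 4: the first round.** By the choice of $D^1$ and by (12),
$$\delta_1(D^1)\ge\delta_1(D^0)\ge L(z_0-\nu b-3\nu)=(\gamma-\tau-o(1))sL .$$
Since $Y_{1,i}\ge-2$, we have $\delta_1(P)\le(1+2\nu)L$. By (7) and (8), the algorithm plays $S_{D^1}$.

The bound $Y_{1,i}\ge b-o(s)$ from (10) also gives
$$\sum_{i\in D^1}z_{i,1}=\delta_1(D^1)+\nu\sum_{i\in D^1}Y_{1,i}\ge(z_0-o(s))L .$$
Expanding the square and using (9), we get $\sum_{i\in D^1}(z_{i,1}-z_0)^2=o(s^2L)$. By the Cauchy–Schwarz inequality,
$$\sum_{i\in D^1}|z_{i,1}-z_0|=o(sL).\tag{13}$$

**Step 5: all later rounds.** Let $2\le t\le e^{L/2}$, and suppose that $S_{D^1}$ was played in every earlier round. Then each arm in $D^1$ has one observation, and each other arm has $t$.

Let $A\subseteq D^1$ with $|A|\ge\eta L$. By (12) and (13),
$$\delta_t(A)\ge|A|(z_0-\nu b)-o(sL)=(\gamma-\tau-o(1))\,s|A| .$$
Let $A'$ be any set of $|A|$ arms outside $D^1$. By (7) and (11), for large $K$,
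$$\delta_t(A)-\delta_t(A')\ge(c_0-o(1))\,s|A|>|A| .$$

Taking $A=D^1\setminus D$ and $A'=D\setminus D^1$ shows that $S_{D^1}$ has a larger sampled value than every other $S_D$. Taking $A=D^1$ and $A'=P$ in (8) shows that it also beats $G$. So $S_{D^1}$ is played again.

By induction, it is played in each of the first $e^{L/2}$ rounds. Finally, $L/2\ge K^c$ for a suitable $c>0$ and all large $K$. ∎

## D. Additional Related Work

Taking the best of several posterior samples appears in Agrawal and Jia (2017), Agrawal et al. (2017) and Oh and Iyengar (2019), each time together with an enlarged variance. Hu et al. (2025) use the fact that the maximum of many Gaussian samples acts as an upper confidence bound. Independent per-arm sampling for linear semi-bandits was studied by Takemura and Ito (2019).

Wang and Chen (2018) analyzed combinatorial TS for general Lipschitz rewards, with a term exponential in $K$. Their result does not need monotonicity, whereas ours does. `ESCB` is due to Combes et al. (2015). Cuvelier et al. (2021) approximate it in polynomial time for families that admit budgeted linear maximization, which is a stronger requirement than the oracle used here.

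Several of our tools are standard. Bounding waiting times by the odds against optimism goes back to Agrawal and Goyal (2013a). Inequality (5) is the peeling argument of Garivier and Cappé (2011). The counts in Step 4 of Appendix B.3 follow the amortization idea of Wang and Chen (2017), and the single factor $\log K$ is due to Perrault (2022).
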